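# HOW MUCH PRECISION CHAIN-OF-THOUGHT NEEDS: SHARP STATISTICAL QUERY BOUNDS FOR LEARNING FROM TRACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under chain-of-thought (CoT) supervision, a learner sees the intermediate values of a computation. We study how many statistical queries (SQs), and of what tolerance, are needed to learn an unknown directed acyclic graph (DAG) with $N$ nodes and $n$ Boolean gates of fan-in at most $s$ from such traces. A recent theorem solves this problem under a separation condition and a coverage condition on the data. We show that neither is needed to learn the whole trace to error $\varepsilon$, and we determine the trade-off between queries and tolerance. With $\ell=s\log_2N$ and tolerance $\rho\varepsilon$, the logarithm of the optimal number of queries is
$$\Theta\big(n\rho\,\ell+n\rho\sqrt{2^s\ell}+n\rho^2\,2^s\big)$$
whenever this expression is at least $\ell$. This holds for $s\ge3$ and $\rho$ below an absolute constant, under mild restrictions on the sizes. The lower bound applies even if the input distribution is known and only the final answer has to be predicted. For fixed fan-in, the optimal tolerance with polynomially many queries is therefore $\Theta(\varepsilon/n)$. When separation $\beta$ and coverage $\gamma$ do hold, we recover the computation exactly at any tolerance below $\min(\beta,\gamma/2)$, which is optimal within a factor of two. A direct-sum theorem shows that exact recovery takes $\Theta(N^{s+1})$ constant-tolerance queries in the worst case, for each fixed $s\ge 3$.

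## 1 INTRODUCTION

Language models solve multi-step problems more reliably when the steps are written out (Nye et al., 2021; Wei et al., 2022). One explanation is that supervision on the steps replaces one hard learning problem by many easy ones (Wies et al., 2023; Kim and Suzuki, 2025). We ask what it costs to solve all of the easy problems together when the learner is not told how they are connected.

Our starting point is the main theorem of Anonymous (2026). There, an unknown DAG has $d$ inputs, $k$ intermediate nodes, $m$ outputs and fan-in at most $s$. Write $n=k+m$. The theorem assumes that every small set of nodes either determines a given gate or mispredicts it with probability at least $\beta$. It also assumes that every configuration of a gate's parents has probability at least $\gamma$. It then recovers an equivalent DAG from $n(s+1)2^{s+1}(d+k)^s$ queries of tolerance below $\min(\beta/2^{s+1},\gamma/4)$. The parameter $\gamma$ can be exponentially small for very simple circuits on uniform inputs, and that paper gives no lower bound for learners who see the trace.

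**Number of Queries versus Precision.** A natural way to dispense with both assumptions is to learn each gate to error $\varepsilon/n$. This requires more precision as the trace grows, and one might hope that a more global algorithm avoids the loss. We prove that, for fixed $s\ge3$, relaxing the tolerance to $t\varepsilon/n$ costs $N^{\Theta(t)}$ queries, where $N=d+n$. For growing $s$, the exponent has three terms. One is the cost of finding the wires, one is the cost of finding the truth tables, and the third comes from having to find both at once.

**Contributions.** Let $M=\sum_{r\le s}\binom{d+k}{r}\le(s+1)(d+k)^s$.

- We remove both distributional conditions. For every DAG and input distribution, $nM$ nonadaptive queries of tolerance $\varepsilon/(n2^{s/2})$ give trace error at most $\varepsilon$ (Theorem 1(a)).
- Our main result determines the optimal tolerance up to an absolute constant, jointly in the trace length, the fan-in and the accuracy, for every query budget above $N^{Cs}$, where $C$ is an absolute constant (Theorem 2 and Corollary 1).
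- Under the two conditions, we achieve exact recovery with $2nM$ queries of tolerance below $\min(\beta,\gamma/2)$. This saves a factor of at least $2^s$ in queries and a factor $2^{s+1}$ in the dependence on $\beta$ (Theorem 1(b)).
- We show that this tolerance is optimal within a factor of two. We also show that the factor $n$ in the query count is necessary when $n=O(d)$, although a single query may inspect all gates (Theorem 3).

## 2 Related Work

**Learning from Intermediate Decompositions.** The model, the two conditions and the greedy construction of a topological order are from Anonymous (2026). Rivest and Sloan (1988) showed that circuits can be learned from examples under any distribution when a teacher presents the gates in order. Theorem 1(a) carries their gate-by-gate approach over to statistical queries and an unknown order, and it is the elementary part of this paper. Wies et al. (2023) and Kim and Suzuki (2025) analyze neural networks trained on a given decomposition. Daniely (2026) analyzes residual networks trained on labels with an unknown hierarchy.

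**Sample Complexity of CoT.** In the autoregressive model of Joshi et al. (2025), one rule generates every step. The sample complexity in that model is now known not to depend on the length of the trace (Hanneke et al., 2026), and optimal rates are available (Li, 2026; Altabaa et al., 2026). Those results do not address SQ tolerance, and in our model each step has its own rule. Our batch algorithm charges a wrong trace to its first wrong step, a device also used in online CoT learning (Doron-Arad et al., 2026).

**Statistical-Query Learning.** The model and the method of answering queries from a reference distribution go back to Kearns (1998) and Blum et al. (1994). Feldman (2017) gives a general characterization of SQ complexity. Feldman et al. (2017) show that estimating a $p$-dimensional mean in $\ell_1$ loses about a factor $\sqrt p$ in tolerance, which is the origin of our factor $2^{s/2}$. They combine such estimates with the averaged Perceptron updates of Bylander (1994) and Blum et al. (1998). We follow that scheme, with an estimator that trades queries for precision.

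Functions with little low-degree Fourier weight are an established source of SQ hardness (Dachman-Soled et al., 2015). Ours are drawn using the vector-balancing theorem of Bansal et al. (2018). Weighting coordinates to obtain extra balance in chosen directions is an idea used by Harshaw et al. (2024). To our knowledge, the trade-off in Theorem 2 and the direct sum in Theorem 3 are new.

## 3 Preliminaries

### 3.1 The Statistical Query Model

A target DAG $G$ has input nodes $\mathcal I$, intermediate nodes $\mathcal H$ and output nodes $\mathcal O$, numbering $d\ge1$, $k\ge0$ and $m\ge1$. Each non-input node $u$ computes a $\pm1$-valued function of a set $\mathrm{par}(u)\subseteq\mathcal I\cup\mathcal H$ of at most $s$ parents, where $s\ge1$. The learner knows the three node sets and $s$. It does not know the wires, the gates or the order.

An input $X\sim D$ on $\{-1,1\}^d$ produces the trace $V=(V_u)_u$. We identify $+1$ with "true" and write $\chi_T(v)=\prod_{i\in T}v_i$.

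**Definition 1 (Trace Oracle).** *Given $\phi:\{-1,1\}^N\to[-1,1]$, the oracle $\mathrm{STAT}(\tau)$ returns a number within $\tau$ of $\mathbb E\phi(V)$. Its choice may depend on the target and on the earlier queries.*

For a DAG $\hat G$ on the same nodes, let $\hat V$ be the trace that it computes from $X$. Its *trace error* is
$$\mathrm{err}(\hat G)=\Pr(\hat V_u\ne V_u\text{ for some }u).$$
*Exact recovery* means $\mathrm{err}(\hat G)=0$. If $D$ has full support, this gives agreement on every input.

All our algorithms are deterministic and output DAGs of fan-in at most $s$. All our lower bounds apply to adaptive randomized learners that succeed with probability at least $2/3$ for every target and every valid oracle. Throughout,
$$n=k+m,\qquad N=d+n,\qquad K=2^s,\qquad \ell=s\log_2N,\qquad M=\sum_{r\le s}\binom{d+k}{r}\le N^s .$$

### 3.2 Motivating Example: A Chain of Conjunctions

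Compute $x_1\wedge\dots\wedge x_d$ one variable at a time, on uniform inputs. Both parents of the last gate are true with probability $2^{-d}$. Hence $\gamma\le2^{-d}$, and the earlier theorem requires exponentially small tolerance. Yet an error on this configuration is almost irrelevant to prediction. Rare configurations cannot simply be ignored either, because many of them, spread over many gates, may together carry most of the probability.

> **Question.** *With no assumption on $D$ and a budget of $Q$ queries, what is the largest tolerance at which error $\varepsilon$ is achievable?*

## 4 Learning Juntas on a DAG at Optimal Precision

### 4.1 The Algorithms

A *candidate* is a pair $(u,S)$ in which $u$ is a non-input node, $S\subseteq(\mathcal I\cup\mathcal H)\setminus\{u\}$ and $|S|\le s$. There are at most $nM$ candidates.

**Auxiliary Quantities.** For a candidate and $a\in\{-1,1\}^S$, put
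$$\delta_{u,S}(a)=\mathbb E\big[V_u\mathbf 1\{V_S=a\}\big]=2^{-|S|}\sum_{T\subseteq S}\chi_T(a)\,\mathbb E[V_u\chi_T(V)].\tag{1}$$
Let $e(u,S)=\min_g\Pr(V_u\ne g(V_S))$, where $g$ ranges over Boolean functions.

The *local algorithm* has two steps.

**Step 1: Test the Candidates.** Query $V_u\chi_T(V)$ for every candidate $(u,T)$. Substitute the answers in (1) to obtain $\hat\delta_{u,S}$. Let $\hat g_{u,S}=\operatorname{sign}\hat\delta_{u,S}$, with $\operatorname{sign}0=1$. A candidate is *accepted* if it passes a specified selection of these tests:

- **(T1)** $\sum_a|\hat\delta_{u,S}(a)|\ge1-2^{s/2}\tau$.
- **(T2)** $\min_a|\hat\delta_{u,S}(a)|>\tau$.
- **(T3)** The additional query $V_u\,\hat g_{u,S}(V_S)$ receives an answer of at least $1-\tau$.

**Step 2: Construct the DAG.** Start with the placed set $R=\mathcal I$. While some node is unplaced, pick an accepted $(u,S)$ with $u\notin R$ and $S\subseteq R$. Give $u$ the parents $S$ and the gate $\hat g_{u,S}$, and add $u$ to $R$.

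**The Batch Algorithm.** At coarser tolerance we place several nodes at once. The parameters are integers $1\le t\le n$ and $B\ge1$. Put $\alpha=4\sqrt B\,\tau$.

Given $R$, let $t'$ be the smaller of $t$ and the number of unplaced nodes. A *plan* is a sequence of candidates $(u_i,S_i)_{i\le t'}$ with distinct $u_i\notin R$ and $S_i\subseteq R\cup\{u_1,\dots,u_{i-1}\}$. Its truth tables have $p\le tK$ entries in total, indexed by $j=(i,a)$. To *fit* a plan, set $\theta=0\in\mathbb R^p$ and repeat the following at most $4p+1$ times.

1. Read $g=\operatorname{sign}\theta$ as a list of truth tables. Let $A_{(i,a)}$ be the event that $i$ is the first index whose table, applied to $V_{S_i}$, disagrees with $V_{u_i}$, and that $V_{S_i}=a$. These events are disjoint. Put $\pi_j=\Pr(A_j)$.
2. Use Lemma 2 (Appendix C.1) to find $\hat\pi$ with $\|\hat\pi-\pi\|_1\le\alpha$.
3. If $\|\hat\pi\|_1\le6\alpha$, accept the plan with tables $g$ and stop. Otherwise put $v_j=-g_j\hat\pi_j/\|\hat\pi\|_1$ and replace $\theta$ by the projection of $\theta+v/2$ onto $[-1,1]^p$.

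Starting from $R=\mathcal I$, each stage fits every plan, adopts one accepted plan and adds its nodes to $R$.

### 4.2 Correctness of the Algorithms

The following hypotheses of Anonymous (2026) are used only for exact recovery. Our algorithms need not know $\beta$ or $\gamma$.

**Condition 1 (Separation).** *No candidate has $0<e(u,S)<\beta$.*

**Condition 2 (Coverage).** *For each non-input node $u$, each value in $\{-1,1\}^{\mathrm{par}(u)}$ is taken by $V_{\mathrm{par}(u)}$ with probability at least $\gamma$.*

**Theorem 1.** *The local algorithm has the following guarantees.*

*(a) For all $G$ and $D$, with test (T1) it makes at most $nM$ nonadaptive queries and achieves $\mathrm{err}(\hat G)\le n2^{s/2}\tau$.*

*(b) Under Conditions 1 and 2, if $\tau<\min(\beta,\gamma/2)$, then with tests (T2) and (T3) it achieves exact recovery from at most $2nM$ queries in two rounds.*

*(c) Under Conditions 1 and 2, if $\tau<\min(\beta2^{-s/2},\gamma/2)$, then with tests (T1) and (T2) it achieves exact recovery from at most $nM$ nonadaptive queries.*

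Each of (b) and (c) implies the recovery guarantee of Anonymous (2026). To state our main result, define
$$F(\rho)=n\rho\,\ell+n\rho\sqrt{K\ell}+n\rho^2K.$$

**Theorem 2.** *There are absolute constants $c,C,N_0>0$ for which the following hold. Let $0<\varepsilon\le1/4$ and $\tau=\rho\varepsilon>0$.*

*(a) If $\rho\le1/56$, then for suitable $t$ and $B$ the batch algorithm achieves $\mathrm{err}(\hat G)\le\varepsilon$ for all $G$ and $D$, using at most $2^{C(\ell+F(\rho))}$ queries.*

*(b) Suppose that $\rho\le1$ and*
$$N\ge N_0,\qquad s\le N^{1/4},\qquad d\ge\ell,\qquad m\le k.\tag{2}$$
*There is a product distribution $D$, uniform when $\varepsilon=1/8$, with the following property. Suppose a learner knows $D$, makes at most $Q$ trace queries, and outputs an arbitrary function of $X$ that predicts the first output bit with error at most $\varepsilon$. Then*
$$Q+1\ge c\,2^{cF(\rho)}\quad\text{if }s\ge3,\qquad\qquad Q+1\ge c\,(2N/n)^{cn\rho}\quad\text{if }s=2.$$

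**Corollary 1.** *Assume (2), $s\ge3$ and $\varepsilon\le1/4$. Let $q\ge C'\ell$, where $C'$ is a sufficiently large absolute constant. The supremum of the tolerances at which $2^q$ queries achieve error $\varepsilon$ for all $G$ and $D$ is*
$$\Theta\left(\varepsilon\cdot\min\left\{1,\ \frac{q}{n\ell},\ \frac{q}{n\sqrt{K\ell}},\ \sqrt{\frac{q}{nK}}\right\}\right).$$
*The implied constants are absolute. The error may be measured on the whole trace or on the outputs alone.*

The lower bound uses DAGs in which each input activates at most one of $\Theta(n)$ secret gates. A query then sees an average over these gates, and it is informative only if it correlates with many of them at once. The middle term of $F$ is the most delicate. It requires truth tables that are as unpredictable as random ones, yet reveal less than random ones to a query that has located only some of the parents. Lemma 5 provides them.

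### 4.3 Optimality of Exact Recovery

**Theorem 3.** *(a) Let $d,s\ge2$ and $0<\beta,\gamma\le1/4$. If $\tau\ge\min(\beta,\gamma)$, then no number of queries achieves exact recovery on all instances satisfying Conditions 1 and 2.*

*(b) Let $s\ge3$, $b=\lfloor d/s\rfloor\ge12$ and $11b^{-s/6}\le\tau\le1$. Exact recovery requires more than*
$$10^{-6}\,\tau^2\,\min\big(n,\lfloor b/12\rfloor\big)\,b^s$$
*queries, even on uniform inputs and under Conditions 1 and 2 with $\beta=1/2$ and $\gamma=2^{-s}$.*

Fix $s\ge3$ and a constant $0<\tau<2^{-s-1}$, and let $n=O(d)$. For these values of $\beta$ and $\gamma$, Theorems 1(b) and 3(b) show that the query complexity is $\Theta(nd^s)$. Its maximum over DAG sizes with $N$ nodes in total is $\Theta(N^{s+1})$. The classical orthogonality bound for one gate gives only $\Omega(d^s)$.

## 5 Some Examples

### 5.1 Conjunctions and Arithmetic

By Theorem 1(a), every fan-in-two circuit is learnable from its trace with $O(N^3)$ queries of tolerance $\varepsilon/(2n)$, under any input distribution. For the chain of Section 3.2, the tolerance is $\Omega(\varepsilon/d)$. For schoolbook multiplication of two $w$-bit integers, it is $\Omega(\varepsilon/w^2)$, however rare some carry patterns may be.

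### 5.2 Lookup Tables

Let $s=\lceil\log_2N\rceil$ and $n=\Theta(N)$, and assume (2). With $2^{C'\ell}=N^{\Theta(\log N)}$ queries, Corollary 1 gives the optimal tolerance $\Theta(\varepsilon N^{-3/2}\log N)$. Here the middle term of $F$ determines the answer.

### 5.3 Decision-Tree Traversal

Whether a decision tree reaches a vertex is a function of one input bit and of whether it reaches the vertex's parent. For complete trees of depth $h$ on uniform inputs, Anonymous (2026) recovers these indicators exactly at tolerance $2^{-3h-4}$. Theorem 1(a) gives error $\varepsilon$ at tolerance $\varepsilon2^{-h-2}$ under any distribution. For an arbitrary tree with $n$ non-root vertices, tolerance $\varepsilon/(2n)$ suffices regardless of depth.

## 6 Concluding Remarks

Coverage and separation govern exact identification, where the necessary and sufficient tolerance is of order $\min(\beta,\gamma)$. Accurate prediction needs neither condition. It does need precision that grows linearly with the trace length in the worst case, and Theorem 2 gives the number of queries required to work with less.

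**Limitations and Future Directions.** Theorem 2 determines $\log Q$ up to a constant factor, and its lower bound assumes (2). For $s=2$, the exponents match when $n\le N^{1-\Omega(1)}$ and may otherwise differ by a factor $\log N$. We prove no lower bound for $s=1$. Theorem 3(b) is tight for fixed $s\ge3$, constant tolerance and $n=O(d)$, and much longer traces remain open. Finally, our lower bounds concern SQ learners and do not apply to learners that inspect individual examples.

## A Some Classical Facts

**Fact 1 (Fourth Moment Method; see Berger, 1997).** *For each $p\ge1$ there is a multiset $\mathcal W\subseteq\{-1,1\}^p$ of size at most $(2p)^4$ such that $\mathbb E_{w\in\mathcal W}|\langle w,z\rangle|\ge\|z\|_2/\sqrt3$ for all $z\in\mathbb R^p$.*

*Proof.* Take a field of characteristic two with order in $(p,2p]$. Evaluate a uniformly random polynomial of degree at most three at $p$ distinct points, and keep one bit of each value. This gives four-wise independent uniform signs. So $Z=\langle w,z\rangle$ has $\mathbb EZ^2=\|z\|_2^2$ and $\mathbb EZ^4\le3\|z\|_2^4$. Hölder's inequality $\mathbb EZ^2\le(\mathbb E|Z|)^{2/3}(\mathbb EZ^4)^{1/3}$ finishes the proof. □

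**Fact 2 (Bansal et al., 2018, Theorem 1.3 of the arXiv version).** *For any finite family of vectors $v_a$ of Euclidean norm at most one, there is a distribution on signs $(g(a))_a$ such that, for every vector $\theta$,*
$$\mathbb E\exp\Big\langle\theta,\sum_ag(a)v_a\Big\rangle\le\exp\big(20\|\theta\|_2^2\big).$$

**Fact 3 (Chernoff Bound).** *Let $A$ be a sum of independent variables with values in $[0,\eta]$, and suppose $\mathbb EA\le\mu\le x$. Then $\Pr(A\ge x)\le(e\mu/x)^{x/\eta}$.*

## B Proof of Theorem 1

### B.1 From Local Errors to Trace Error

Call the learned gate at $u$ *violated* if, when applied to the true values of its learned parents, it differs from $V_u$.

**Lemma 1.** *The trace error of $\hat G$ is at most the probability that some learned gate is violated.*

*Proof.* Suppose no gate is violated. The inputs of $\hat V$ and $V$ agree. If the two traces agree on the learned parents of $u$, then they agree at $u$. Induct along a topological order of $\hat G$. □

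Step 2 places all nodes whenever every true pair $(u,\mathrm{par}(u))$ is accepted. Indeed, the first unplaced node in a topological order of $G$ has all its parents in $R$.

### B.2 Analysis of the Tests

Fix a candidate and drop the subscripts. Each moment in (1) is estimated within $\tau$. By Parseval's identity, $\sum_a(\hat\delta(a)-\delta(a))^2\le2^{-|S|}\cdot2^{|S|}\tau^2=\tau^2$. Therefore
$$\|\hat\delta-\delta\|_\infty\le\tau,\qquad\|\hat\delta-\delta\|_1\le2^{s/2}\tau.\tag{3}$$
Also, every Boolean function $g$ satisfies
$$1-2\Pr(V_u\ne g(V_S))=\sum_ag(a)\delta(a).\tag{4}$$
Let $\hat e=\Pr(V_u\ne\hat g(V_S))$.

*Test (T1).* A true pair has $|\delta(a)|=\Pr(V_S=a)$. Thus $\|\delta\|_1=1$, and it passes by (3). For any pair that passes, (3) and (4) give
$$1-2\hat e\ge\|\hat\delta\|_1-2^{s/2}\tau\ge1-2\cdot2^{s/2}\tau.$$
So $\hat e\le2^{s/2}\tau$. Lemma 1 and a union bound prove (a).

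*Test (T2).* If a pair passes, then by (3) $\hat\delta(a)$ and $\delta(a)$ have the same sign for all $a$. Hence $\hat g$ maximizes (4), and $\hat e=e(u,S)$. Under Condition 2 with $\tau<\gamma/2$, a true pair has $|\hat\delta(a)|\ge\gamma-\tau>\tau$ for all $a$. It therefore passes, and it has $\hat e=0$.

*Test (T3).* The query has mean $1-2\hat e$. A pair with $\hat e=0$ passes, and a pair that passes has $\hat e\le\tau$.

In both (b) and (c), it follows that all true pairs are accepted and that each accepted pair has $e(u,S)=\hat e<\beta$. Condition 1 forces $\hat e=0$, and Lemma 1 gives exact recovery. Each candidate costs one query, and one more if (T3) is used. □

## C Proof of Theorem 2

### C.1 Estimating the Probabilities of Disjoint Events

**Lemma 2.** *Let $A_1,\dots,A_p$ be disjoint events determined by the trace, with probabilities $\pi_j$. For any integer $B\ge1$, at most $(2p)^42^{\lceil p/B\rceil}$ queries suffice to find $\hat\pi$ with $\|\hat\pi-\pi\|_1\le4\sqrt B\,\tau$.*

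*Proof.* Partition $[p]$ into $\lceil p/B\rceil$ sets $I_i$ of size at most $B$. For each $w\in\mathcal W$ from Fact 1 and each choice of signs $\sigma_i$, query
$$\sum_i\sigma_i\sum_{j\in I_i}w_j\mathbf 1_{A_j}.$$
This function takes values in $[-1,1]$ because the events are disjoint. Its mean is a known linear function of $\pi$. Choose any $\hat\pi\in\mathbb R^p$ that reproduces all the answers within $\tau$. Such a vector exists, since $\pi$ is one.

Put $z=\hat\pi-\pi$. Maximizing over $\sigma$ gives $\sum_i|\sum_{j\in I_i}w_jz_j|\le2\tau$ for every $w$. Averaging over $w$ gives $\sum_i\|z_{I_i}\|_2\le2\sqrt3\,\tau$. By Cauchy–Schwarz, $\|z\|_1\le2\sqrt{3B}\,\tau$. □

### C.2 Fitting a Plan

**Lemma 3.** *In an accepted plan, the probability that some gate is violated is at most $7\alpha$. Every plan consisting of true pairs is accepted.*

*Proof.* The probability of a violation is $\|\pi\|_1\le\|\hat\pi\|_1+\alpha$. This proves the first claim.

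For the second, let $g^*\in\{-1,1\}^p$ list the true tables, and consider an iteration that does not accept. If $\pi_j>0$, then entry $j$ is wrong, so $g_j^*=-g_j$ and $-g_j(g_j^*-\theta_j)=1+|\theta_j|\ge1$. For every $j$ we have $|g_j^*-\theta_j|\le2$. Hence
$$\langle v,g^*-\theta\rangle\ge\frac{\|\pi\|_1-2\alpha}{\|\hat\pi\|_1}\ge\frac{\|\hat\pi\|_1-3\alpha}{\|\hat\pi\|_1}\ge\frac12 .$$
Since $\|v\|_2\le\|v\|_1=1$,
$$\|\theta+v/2-g^*\|_2^2\le\|\theta-g^*\|_2^2-\tfrac12+\tfrac14 .$$
Projection onto the cube does not increase the distance to $g^*$. The squared distance starts at $p$, so at most $4p$ iterations fail to accept. □

### C.3 The Upper Bound

At each stage, the first $t'$ unplaced nodes in a topological order of $G$, with their true parents, form a plan. By Lemma 3, every stage therefore finds an accepted plan. There are $\lceil n/t\rceil\le2n/t$ stages, so Lemmas 1 and 3 give
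$$\mathrm{err}(\hat G)\le56\,n\sqrt B\,\tau/t.$$
Choose
$$B=\big\lfloor\min\{1+K/\ell,\ (56\rho)^{-2}\}\big\rfloor,\qquad t=\big\lceil56\,n\rho\sqrt B\,\big\rceil.$$
Since $\rho\le1/56$, we have $B\ge1$ and $1\le t\le n$. The error is at most $\varepsilon$.

Each stage has at most $(nM)^t$ plans, so the number of queries satisfies
$$Q\le n\,(nM)^t\,(4tK+1)\,(2tK)^4\,2^{\lceil tK/B\rceil}.$$
Both $nM$ and $tK$ are at most $2^{2\ell}$. Hence $\log_2Q=O(t\ell+tK/B)$. Our choices give
$$K/B\le2\ell+2(56\rho)^2K,\qquad t\le1+56\,n\rho\big(1+\sqrt{K/\ell}\big).$$
Using $t\le n$ as well, we obtain $\log_2Q=O(t\ell+n\rho^2K)=O(\ell+F(\rho))$. This proves (a). □

### C.4 The Hard Family

Assume (2) and $s\ge2$. Let $L$ be the largest power of two with $4L-3\le\lceil k/2\rceil$. Then $L\le n$ and $2L\le N$. Maximality gives $8L>k/2$, so $L\ge n/32$ because $m\le k$.

**Inputs.** One input $X_0$ equals $1$ with probability $4\varepsilon$. All other inputs are independent and uniform. Of these, $\log_2L$ encode an address $J\in[L]$, and $W$ denotes the rest. Inner products below are expectations over $W$.

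**Features.** Put $b=\lceil N^{2/3}\rceil$ if $s\ge3$, and $b=\lceil N/16\rceil$ if $s=2$. We designate $s-1$ blocks of $b$ nodes each, called *features*. The features in a block are distinct nonconstant parities of $W$, and different blocks use disjoint coordinates. For $N\ge N_0$ there is room for them:

- If $d\ge N/3$, use distinct inputs. This is possible because $(s-1)b+\log_2(2L)\le N/3$.
- Otherwise $k\ge N/3$. Give each block $w=\lceil\log_2(b+1)\rceil$ inputs of its own. Compute all their parities of degree at least two, each by one fan-in-two gate from a smaller parity, and designate $b$ of the nonconstant parities. This uses at most $2(s-1)b\le\lfloor k/2\rfloor$ gates. The total number of inputs used is $(s-1)w+\log_2(2L)\le\ell\le d$.

Products containing at most one feature from each block are distinct parities of $W$. They are therefore orthonormal.

**Gates.** A binary tree of $2L-2$ fan-in-two gates, rooted at $X_0$, computes the selectors $E_j=[X_0=1\text{ and }J=j]$. For each $j\in[L]$, a *secret* $f_j$ is a Boolean function of $s-1$ features, one from each block. Define
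$$Z_j=\begin{cases}f_j(W)&\text{if }E_j\text{ is true},\\ 1&\text{otherwise}.\end{cases}$$
This gate has fan-in $s$. A further $L-1$ gates compute the running products of the $Z_j$, and the first output $Y$ copies the full product. These parts use $4L-3$ intermediate nodes. All unused non-input nodes are constant.

When $X_0=-1$, the trace does not depend on the secrets. When $X_0=1$, it is a fixed function of $(J,W)$ and the single bit $Y=f_J(W)$.

### C.5 Reduction to One Gate

**Lemma 4.** *Let $f$ be a random secret and let $\lambda>0$. Suppose that $\mathbb E_fe^{\lambda\langle\varphi,f\rangle}\le e^{\zeta}$ for every function $\varphi$ of $W$ with values in $[-1,1]$. Then every learner in Theorem 2(b) satisfies*
$$Q+1\ge\tfrac13\exp\big(L(\lambda\rho/4-\zeta)\big).$$

*Proof.* Draw $f_1,\dots,f_L$ as independent copies of $f$. For any fixed $\varphi_1,\dots,\varphi_L$ with values in $[-1,1]$, the exponential Markov inequality, applied with both signs, gives
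$$\Pr\Big(\Big|\frac1L\sum_j\langle\varphi_j,f_j\rangle\Big|>\frac\rho4\Big)\le p_*:=2e^{L(\zeta-\lambda\rho/4)}.\tag{5}$$

Define a reference distribution on traces by replacing $f_J(W)$ with an independent uniform sign. It does not depend on the secrets. On the event $E_j$, a query has the form $a_j(W)+Y\varphi_j(W)$ with $|\varphi_j|\le1$, where $a_j$ and $\varphi_j$ do not depend on the secrets. The true mean of the query minus its reference mean is
$$\frac{4\varepsilon}{L}\sum_j\langle\varphi_j,f_j\rangle.\tag{6}$$
So the reference mean is a valid answer except with probability $p_*$.

A fixed predictor $h$, with restriction $h_j(W)$ to $E_j$, has error at least $2\varepsilon\big(1-\frac1L\sum_j\langle h_j,f_j\rangle\big)$. Error at most $\varepsilon$ requires this average to be at least $1/2>\rho/4$. By (5), that has probability at most $p_*$.

Let the oracle return the reference mean when it is valid, and the true mean otherwise. Fix the learner's randomness and run it on reference answers, stopping after at most $Q$ queries. This fixes its queries and its predictor, if any, independently of the secrets. The real run can succeed only if one of these answers is invalid or this predictor has error at most $\varepsilon$. Averaging over the learner's randomness gives $2/3\le(Q+1)p_*$. □

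In the next two subsections, $\xi_i$ is a uniformly chosen feature of block $i$, independently for each $i$.

### C.6 The Cost of Hidden Wires

Let $f=\sigma\xi_1\cdots\xi_{s-1}$, where $\sigma$ is an independent uniform sign. Put $x=\langle\varphi,\xi_1\cdots\xi_{s-1}\rangle$. Then $|x|\le1$, and Bessel's inequality gives $\mathbb Ex^2\le b^{-(s-1)}$. By the power series of $\cosh$,
$$\mathbb Ee^{\lambda\langle\varphi,f\rangle}=\mathbb E\cosh(\lambda x)\le1+e^\lambda b^{-(s-1)}.$$

For $s=2$, take $\lambda=\ln(2N/n)$. Then $\zeta=32/n$ is admissible, and $L\zeta\le32$. Lemma 4 proves the case $s=2$ of Theorem 2(b).

For $s\ge3$, take $\lambda=(s-\frac52)\ln b\ge\frac s9\ln N$. Since $b^{-3/2}\le1/N$, the value $\zeta=1/N$ is admissible. Lemma 4 gives
$$Q+1\ge\tfrac1{3e}\,e^{\Omega(n\rho\ell)}.\tag{7}$$

### C.7 The Cost of Hidden Truth Tables

**Lemma 5.** *For each $r\ge0$ there is a random function $g:\{-1,1\}^r\to\{-1,1\}$, with Fourier expansion $g=\sum_{T\subseteq[r]}g_T\chi_T$, such that for all real numbers $x_T$,*
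$$\mathbb E\exp\Big(\sum_Tx_Tg_T\Big)\le\exp\Big(\frac{40}{2^r}\sum_T\frac{|T|+1}{r+1}\,x_T^2\Big).$$

*Proof.* Put $\kappa_T=(|T|+1)/(r+1)$. Then
$$\sum_T\frac1{\kappa_T}=\sum_{i=0}^r\binom{r+1}{i+1}<2^{r+1}.$$
For $a\in\{-1,1\}^r$, the vector $v_a=\big(\chi_T(a)/\sqrt{2^{r+1}\kappa_T}\big)_T$ therefore has norm at most one. Draw $g$ using Fact 2. Coordinate $T$ of $\sum_ag(a)v_a$ equals $g_T\sqrt{2^{r-1}/\kappa_T}$. Apply the bound of Fact 2 with $\theta_T=x_T\sqrt{\kappa_T/2^{r-1}}$. □

Let $s\ge3$ and $r=s-3$, so that $2^r=K/8$. Draw $g$ from Lemma 5, independently of the choice of features, and set
$$f=\xi_{r+1}\,\xi_{r+2}\,g(\xi_1,\dots,\xi_r),\qquad x_T=\Big\langle\varphi,\ \xi_{r+1}\xi_{r+2}\prod_{i\in T}\xi_i\Big\rangle .$$
Then $\langle\varphi,f\rangle=\sum_Tx_Tg_T$. Apply Bessel's inequality first for a fixed choice of features, and then to the products arising from all choices. There are $b^{|T|+2}$ equally likely products for each $T$, so
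$$\sum_Tx_T^2\le1,\qquad\sum_Tb^{|T|+2}\,\mathbb E_\xi x_T^2\le1.\tag{8}$$
For a fixed choice of features, Lemma 5 gives
$$\mathbb E_ge^{\lambda\langle\varphi,f\rangle}\le\exp\Big(\frac{40\lambda^2}{2^r}\sum_T\frac{|T|+1}{r+1}\,x_T^2\Big).\tag{9}$$
We use (9) with two values of $\lambda$.

*First choice.* By (8), $\zeta=40\lambda^2/2^r$ is admissible for every $\lambda$. With $\lambda=\rho2^r/320$, we have $\lambda\rho/4-\zeta=\rho^22^r/2560$. Lemma 4 gives
$$Q+1\ge\tfrac13\,e^{\Omega(n\rho^2K)}.\tag{10}$$

*Second choice.* Let $\lambda^2=2^r(r+1)(\ln b)/80$. Since $r+1\ge s/3$, we have $\lambda=\Omega(\sqrt{K\ell})$. The exponent in (9) becomes $\sum_Tx_T^2\ln b^{(|T|+1)/2}$. Apply Jensen's inequality with weights $x_T^2$, placing the remaining weight on zero. This bounds (9) by $1+\sum_Tx_T^2\,b^{(|T|+1)/2}$. Now average over the features. Since $(|T|+1)/2\le(|T|+2)-3/2$, the second inequality in (8) yields
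$$\mathbb Ee^{\lambda\langle\varphi,f\rangle}\le1+b^{-3/2}\le e^{1/N}.$$
Lemma 4 gives
$$Q+1\ge\tfrac1{3e}\,e^{\Omega(n\rho\sqrt{K\ell})}.\tag{11}$$

The bounds (7), (10) and (11) concern the same distribution $D$, and their constants are absolute. One of the three terms of $F(\rho)$ is at least $F(\rho)/3$. This proves Theorem 2(b). □

### C.8 Proof of Corollary 1

Let $\rho_0$ be the minimum in the statement. For $c_1\le1/56$ we have $F(c_1\rho_0)\le3c_1q$. If $c_1$ is small enough and $C'$ is large enough, Theorem 2(a) uses at most $2^q$ queries at tolerance $c_1\rho_0\varepsilon$.

Conversely, suppose that $2^q$ queries suffice at tolerance $\rho\varepsilon$. If $\rho\ge4$, then by (6) the reference answers are valid for all secrets. The targets with all $f_j=1$ and with all $f_j=-1$ have outputs that differ with probability $4\varepsilon$. No predictor is $\varepsilon$-accurate for both, so the learner succeeds on one of them with probability at most $1/2$. Hence $\rho<4$.

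The learner also works at the smaller tolerance $\rho\varepsilon/4$, so Theorem 2(b) gives $F(\rho/4)=O(q)$. Bounding each of the three terms gives $\rho=O(\rho_0)$. □

## D Proof of Theorem 3

### D.1 The Tolerance

In both constructions, all nodes other than $X_1$, $X_2$ and one output $Y$ are constant, and the constant gates have no parents.

First, let $X_1$ be uniform, and obtain $X_2$ by flipping $X_1$ independently with probability $\beta$. Consider the targets $Y=X_1$ and $Y=X_2$. Every $e(u,S)$ lies in $\{0,\beta,1/2\}$ and the parent of $Y$ is unbiased, so both conditions hold. The two traces differ with probability $\beta$.

Second, let $(X_1,X_2)$ be (true, true) with probability $\gamma$, and let it take each other value with probability $(1-\gamma)/3\ge1/4$. Consider the targets OR and XOR. Condition 2 holds. A set containing both inputs determines $Y$. A set omitting one of them confuses (false, false) with an input on which exactly one bit is true, so its error is at least $1/4$. Thus Condition 1 holds. The two traces differ with probability $\gamma$.

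If $\tau\ge\min(\beta,\gamma)$, then in one of these pairs the two means of every query differ by at most $2\tau$. Their midpoint is a valid answer for both targets. No DAG is exact for both, so the learner succeeds on one of them with probability at most $1/2$. This proves (a). □

### D.2 The Hard Family and the Oracle

Put $M_0=b^s$ and $\nu=\min(n,\lfloor b/12\rfloor)$. The hypotheses imply
$$\nu\le M_0^{1/3},\qquad\tau\ge11M_0^{-1/6},\qquad M_0\ge11^6.$$
Choose $s$ disjoint blocks of $b$ inputs. Let $\mathcal T$ consist of the $M_0$ sets containing exactly one input from each block. For $\nu$ non-input nodes $u$, draw $S_u\in\mathcal T$ independently and uniformly, and set $V_u=\chi_{S_u}(X)$. The other non-input nodes are the constant $1$.

Inputs are uniform, so Condition 2 holds with $\gamma=2^{-s}$. Given a list of parities, any other parity is either a product of some of them or is unbiased and independent of them. So Condition 1 holds with $\beta=1/2$. An exact DAG determines every $S_u$.

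Suppose a learner makes at most $Q\le10^{-6}\tau^2\nu M_0$ queries, and fix its randomness. We answer it with a simulator. The simulator keeps a set $H$ of *hidden* nodes, initially all $\nu$ of them, and lists $\mathcal C_u$, initially equal to $\mathcal T$.

A *probe* $(u,T)$, with $u\in H$ and $T\in\mathcal C_u$, checks whether $S_u=T$. If so, $u$ is *revealed*: the simulator learns $S_u$ and removes $u$ from $H$. If not, it deletes $T$ from $\mathcal C_u$, and it reveals $u$ anyway if now $|\mathcal C_u|<M_0/2$. Each observation concerns a single $S_u$. By induction, the following holds after every probe:

> $(*)$ Given the simulator's history, the sets $S_u$ for $u\in H$ are independent and uniform on their lists, and these lists have size at least $M_0/2$.

Let $\eta=\tau/24$. To answer a query, the simulator makes a *pass*. It substitutes the known functions for all constant and revealed nodes, obtaining a function
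$$\psi(x,v_H)=\sum_{T\subseteq[d],\,U\subseteq H}\psi_{T,U}\,\chi_T(x)\chi_U(v_H),\qquad\sum_{T,U}\psi_{T,U}^2\le1 .$$
It then probes, one at a time, all $(u,T)$ with $u\in H$, $T\in\mathcal C_u$ and $|\psi_{T,\{u\}}|>\eta$. As soon as a node is revealed, it starts a new pass for the same query. If a pass ends with no node revealed, it answers $\psi_{\varnothing,\varnothing}$.

### D.3 The Answers Are Valid

Let $S_U$ be the symmetric difference of the sets $S_u$ for $u\in U$. The true mean of the query is $\sum_{U\subseteq H}\psi_{S_U,U}$. The error of the answer is therefore at most $A_1+A_2$, where
$$A_1=\sum_{u\in H}|\psi_{S_u,\{u\}}|,\qquad A_2=\sum_{U\subseteq H,\ |U|\ge2}|\psi_{S_U,U}|.$$

**Terms Involving One Gate.** Condition on the history at the time of an answer. The terms of $A_1$ are independent by $(*)$. Each is at most $\eta$, because the pass has deleted all larger coefficients from the lists. By Cauchy–Schwarz, their total mean is at most $(2/M_0)\sqrt{\nu M_0}\le2M_0^{-1/3}$. Fact 3 gives
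$$\Pr(A_1\ge\tau/2\mid\text{history})\le\big(4eM_0^{-1/3}/\tau\big)^{12}\le M_0^{-2}.$$
Thus $A_1<\tau/2$ for all answers, except with probability at most $Q/M_0^2\le1/100$.

**Terms Involving Several Gates.** Put $w_U(T)=2^{|U|}\Pr(S_U=T)$, where the probability is under the original prior. By $(*)$, for $U\subseteq H$ the conditional probability that $S_U=T$ is at most $w_U(T)$. Cauchy–Schwarz gives $A_2^2\le\Gamma\Lambda$, where
$$\Gamma=\sum_{|U|\ge2}w_U(S_U),\qquad\Lambda=\sum_{U\subseteq H,\ |U|\ge2}\frac{\psi_{S_U,U}^2}{w_U(S_U)} .$$
The sum defining $\Gamma$ ranges over subsets of all $\nu$ nodes, so it is the same for every query. Each $\Lambda$ has conditional mean at most $\sum\psi_{T,U}^2\le1$. By Markov's inequality applied to their sum, all the values $\Lambda$ are at most $10Q$, except with probability $1/10$.

To bound $\mathbb E\Gamma$, let $|U|=j$ and let $S'_U$ be an independent copy of $S_U$. Then $\mathbb E\,w_U(S_U)=2^j\Pr(S_U=S'_U)$. The event $S_U=S'_U$ requires the $2j$ choices in each block to split into equal pairs. There are $(2j-1)!!\le j^j$ pairings, and each has probability $b^{-j}$. The blocks are independent, so
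$$\mathbb E\Gamma\le\sum_{j=2}^\nu\binom\nu j2^j\,(j/b)^{sj}.$$
For $2\le j\le\nu\le b/12$, we have $\binom\nu j2^j(j/b)^j\le(2e\nu/b)^j\le2^{-j}$. We also have $(j/b)^j\le4/b^2$, since $(j/b)^j$ is decreasing for $j\le b/e$. Using $s\ge3$,
$$\mathbb E\Gamma\le\frac12\Big(\frac4{b^2}\Big)^{s-1}\le\frac8{b^{s+1}}\le\frac1{\nu M_0}.$$
So $\Gamma\le10/(\nu M_0)$ except with probability $1/10$. Outside these two exceptional events, every answer has $A_2^2\le100Q/(\nu M_0)\le\tau^2/4$.

Altogether, all of the simulator's answers are valid with probability at least $0.79$.

### D.4 Some Gate Remains Hidden

There are at most $Q+\nu$ passes, and each makes at most $\eta^{-2}$ probes. The total number of probes is therefore at most
$$P:=\frac{576(Q+\nu)}{\tau^2}\le576\big(10^{-6}+11^{-6}\big)\nu M_0\le\frac{\nu M_0}{1000}.$$
By $(*)$, each probe finds its secret with conditional probability at most $2/M_0$. At most $2P/M_0$ nodes are revealed because their lists became short. The expected number of revealed nodes is thus at most $4P/M_0\le\nu/250$. So all nodes are revealed with probability at most $1/250$.

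The learner's output is determined by the simulator's history. If some node is still hidden, then by $(*)$ the output is exact with conditional probability at most $2/M_0$. Against the simulator, the learner therefore succeeds with probability less than $0.01$.

Finally, consider the oracle that follows the simulator until an answer would be invalid, and returns true means from then on. It is valid for every target, and it departs from the simulator with probability at most $0.21$. Averaged over the target and its own randomness, the learner succeeds against this oracle with probability at most $0.22<2/3$. This contradiction proves (b). □
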